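# Inferring gene order phylogenies beyond the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inversions gradually destroy the gene adjacencies that a species inherits. Adkins, Fakcharoenphol and Rao used the surviving adjacencies to reconstruct a phylogeny on $n$ taxa in polynomial time from $N=O(\log n)$ genes. Their result allows $\tau N$ inversions per edge for a small unspecified constant $\tau$, and they asked how large $\tau$ can be.

We prove that one can take $\tau=3/8$, on every binary tree. This exceeds the percolation threshold $(\ln 2)/2\approx0.347$, beyond which the adjacencies of a deep ancestor are all broken before they reach the leaves. Our algorithm still recovers almost all of them, from the cycles that inversions leave behind. We also show that some bound on $\tau$ is necessary: with Poisson numbers of inversions, polynomially many genes are needed once $\tau\ge2.26$.

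**Keywords:** phylogeny, gene order, ancestral reconstruction, breakpoint graph

## 1 Introduction

Related species carry the same genes in different orders, and the differences record their history. To read the oldest part of that history from few genes, one can estimate ancestral genomes and work upward from the leaves. Adkins, Fakcharoenphol and Rao [1] do this by recursive majority on adjacencies. They obtain a polynomial time algorithm that needs $O(\log n)$ genes when the edges are short enough, and they leave the admissible edge length as an open problem.

In this paper we raise that length to $3/8$ inversions per gene. This is more than would be possible if adjacencies evolved as independent characters.

### 1.1 Background

A *genome* is a signed circular order of $N$ genes, up to rotation and reflection. Each gene has two *extremities*, and an *adjacency* is a pair of extremities that touch. We identify a genome with its adjacencies, which form a perfect matching of the $2N$ extremities. An *inversion* cuts two adjacencies and reverses an arc between them. It thereby creates two new adjacencies on the same four extremities. A random inversion is uniform among the $\binom N2$ choices.

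The model tree $T$ has $n$ leaves. Its internal vertices have degree three, except that the root $\rho$ may have degree two. The genome $G_\rho$ is arbitrary. In the Nadeau–Taylor model, as used in [1], the genome $G_v$ arises from its parent's genome by $D(e)N$ independent random inversions, where $D(e)$ is the length of the edge between them. In the *Poisson variant*, the number of inversions is Poisson with mean $D(e)N$. We observe the genomes at the leaves. We write $D(u,v)$ for the induced tree metric and $T_r$ for the subtree descending from $r$. Depth is always counted in edges.

An adjacency survives an edge of length $D$ with probability about $e^{-2D}$. This suggests two thresholds. The Kesten–Stigum bound, which limits majority estimators, is $D=(\ln2)/4\approx0.173$. The percolation threshold, where the survival probability is $1/2$, is $D=(\ln2)/2$. On a complete binary tree with $D=3/8$, the expected number of adjacencies of a vertex near the root that reach any leaf uncut is $O(Nn^{-0.08})$. For $N=O(\log n)$ this tends to zero.

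### 1.2 Our Approach

When an inversion replaces $\{a,b\},\{c,d\}$ by $\{a,c\},\{b,d\}$, the four pairs form a cycle, and any three determine the fourth. So a broken adjacency $\{a,b\}$ can survive as a short *path* from $a$ to $b$ through adjacencies of other genomes. We infer $\{a,b\}$ at a vertex when we find three disjoint such paths, one starting in each direction.

The proof has three parts. First, a message passing calculation shows that the paths exist for almost all adjacencies. Messages must travel down the tree as well as up. Second, we accept a pair only if it can still be inferred after any one group of inputs is withheld. Errors then propagate only where two independent groups fail together, so they do not accumulate. Third, the learned genomes are nearly exact, so a minimum spanning tree on them gives the topology.

### 1.3 Related work

To our knowledge, [1] is the only earlier guarantee for arbitrary trees from logarithmically many genes under inversions. It builds on the algorithms for character data of Mossel [13], Daskalakis, Mossel and Roch [4], and Mihaescu, Hill and Rao [11]. Our distance estimate is the one in [1], which follows Wang and Warnow [17].

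For independent characters, the percolation threshold is a barrier. Mossel and Steel [15] showed that it separates logarithmic from polynomial data in the random cluster model. Mossel, Roch and Sly [14] approach it for symmetric models with many states, and they prove that polynomial data are needed beyond it for any number of states. The corresponding ancestral estimators look for two independent witnesses of a state; see Mossel [12] and, recently, Lee [8]. Our withholding rule is in the same spirit.

Cycles in multiple breakpoint graphs have been used to infer ancestors by Xu and Sankoff [18] and by Alekseyev and Pevzner [2]. Ma et al. [10] recover histories when breakpoints are never reused. We take the coupling of inversions with a random graph from Berestycki and Durrett [3]. Our calculation is a form of density evolution for erasure codes [16], and decoding advances from the leaves much as it does in spatially coupled codes [7]. The lower bound follows the information argument of [13], with an entropy inequality obtained by the martingale method [9, 5].

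## 2 Framework and Main Results

### 2.1 The results

**Theorem 1.** *There is an absolute constant $H$ with the following property. For all $f,\varepsilon>0$ there are a constant $C$ and an algorithm, running in time polynomial in $n$ and $N$, such that if $f\le D(e)\le3/8$ on every edge, then with probability at least $1-Cn^2e^{-N/C}$ the algorithm returns*

1. *the unrooted topology of $T$, and*
2. *for every vertex $v$ of depth greater than $H$, a matching that contains at least $(1-2\varepsilon)N$ adjacencies of $G_v$.*

*In particular, $N=O(\log n)$ genes suffice.*

The edge lengths need not be known or lie on a fixed grid. By conditioning on the numbers of inversions, we get the same result for the Poisson variant with $f\le D(e)\le g$, for any fixed $g<3/8$.

**Theorem 2.** *Consider the Poisson variant with a uniform root genome and all edges of length $g$.*

1. *Let $g>\frac{13}4\ln2\approx2.253$ and $0<\alpha<\frac{4g}{13\ln2}-1$. For $n=2^{h+2}$ there are three topologies such that, if $N\le n^\alpha$, no algorithm identifies a uniformly random one of them with probability above $1/3+o(1)$.*
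2. *Let $g>\ln2$, and let $v$ be at least $h$ edges from every leaf. Any matching computed from the leaves, even with $T$ known, contains in expectation $o(N)$ adjacencies of $G_v$ as $h,N\to\infty$.*

Below, *with overwhelming probability* (w.o.p.) means with probability at least $1-Ce^{-N/C}$. *With high probability* means with probability at least $1-Cn^2e^{-N/C}$. Constants never depend on $n$, $N$ or $T$.

The algorithm uses constants $H\ge7$, $L>2H$ and $R$, which are chosen in Section 4.3. We may assume that $\varepsilon$ is small in terms of $f$ and absolute constants; $L$ and $R$ are chosen after $\varepsilon$. Put $\kappa=2^{L+H+1}$ and $\Lambda=\lceil\kappa(H+1)/f\rceil$.

### 2.2 The algorithm

A *sketch* of $v$ is a matching $\hat G_v$ that contains at least $(1-2\varepsilon)N$ adjacencies of $G_v$. Given sketches, put
$$\hat D(u,v)=-\tfrac12\ln\big(|\hat G_u\cap\hat G_v|/N\big).$$
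A set $W$ of sketched vertices is *chained* if the graph joining its pairs with $\hat D\le H$ is connected. The *span* of $W$ is the smallest subtree containing it. Its *skeleton* is the span with the degree-two vertices outside $W$ suppressed.

**Theorem 3.** *With high probability, the following hold for all choices of sketches. We have $|\hat D-D|\le f/100$ whenever $\min(D,\hat D)\le20H$, and the skeleton of any chained set can be computed from its sketches in polynomial time.*

Thus we can tell whether two sketches describe the same vertex. Also, the span of a chained set of at most $\kappa$ vertices has at most $\Lambda$ edges.

**Definition 1.** Let $S$ be a subtree of $T$ with a set of pairs of extremities, its *data*, at each leaf. Let $v$ have degree three in $S$. A *certificate* for $\{a,b\}$ at $v$ consists of three paths from $a$ to $b$, each made of at most $R$ data pairs, such that

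- no two paths share an extremity other than $a$ and $b$, and
- the first and last pairs of the $i$th path come from leaves in the $i$th component of $S-v$.

We learn vertices in groups, and we record which part of $T$ each group depends on.

**Definition 2.** A *frame* is either a single leaf of $T$, or a set $F$ of at least two vertices, pairwise at most $\Lambda$ edges apart, that is the leaf set of its span. The *territory* of a single leaf is that leaf. The territory of any other frame $F$ consists of its span and all vertices whose path to the span first meets it in $F$.

The algorithm keeps a set of *discovered* vertices, each with a sketch. It also keeps a set of *stored* frames, with a set of pairs $K_{F,v}$ for each stored $F$ and each $v\in F$. Initially the leaves are discovered and stored, with $K_{\{v\},v}=G_v$.

**Definition 3.** A *scheme* consists of:

- a chained set $W$ of at most $\kappa$ discovered vertices, whose span $S$ is hung from a point inside an edge of the skeleton;
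- a partition of the leaves of $S$ into clades $F_1,\dots,F_k$, each a stored frame (the *inputs*);
- a set $F$ of skeleton vertices (the *target*) that meets every path from the top of $S$ to a leaf exactly once.

Each input must lie at or below a single member of $F$. Each member of $F$ must be a leaf of $T$ or have degree three in $S$.

The target is a frame. Hang all of $T$ from the same point. The territory of $F_j$ then lies at or below the lowest common ancestor of $F_j$, while the territory of $F$ contains everything below $F$. Hence

$$\text{the inputs have disjoint territories, and these and }S\text{ lie in the territory of }F.\tag{1}$$

To *apply* a scheme, use the sets $K_{F_j,u}$ as data and do the following.

1. For each $v\in F$ that is a leaf of $T$, let the output $K'_v$ be $G_v$. For any other $v\in F$, let $K'_v$ consist of the pairs that have a certificate at $v$, and still have one when the data of any single input with $|F_j|>1$ are withheld.
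2. Let $M_v$ consist of the pairs of $K'_v$ that meet no other pair of $K'_v$. Accept if $|M_v|\ge(1-\varepsilon)N$ for all $v\in F$.
3. On acceptance, use $M_v$ as a sketch to recognize or discover $v$. Store $F$, and add $K'_v$ to $K_{F,v}$.

The algorithm applies all available schemes repeatedly until nothing changes. It returns the skeleton of the discovered vertices, with their sketches.

### 2.3 Correctness

A *node* is an adjacency of some $G_v$, tagged with its vertex $v$. A pair at $v$ is *true* if it belongs to $G_v$ and *false* otherwise. In Section 4.2 we define, for every frame $F$, a set $Z_F$ of exceptional nodes at the vertices of $F$. A set of pairs at $v\in F$ is *sound* for $F$ if both extremities of each of its false pairs lie in nodes of $Z_F$ at $v$.

**Theorem 4.** *With high probability, $|Z_F|\le\varepsilon N/2$ for all frames $F$. If the data of a scheme are sound for its inputs, then its outputs are sound for its target.*

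For $r\ne\rho$, let $F_r$ consist of the vertices of $T_r$ at depth $H$ below $r$ and the leaves at smaller depth. This is a frame with territory $T_r$. For internal $r\neq\rho$, the *standard scheme* at $r$ has target $F_r$. Its inputs are the frames $F_w$, where $w\in T_r$ has depth $L$ or is a leaf at smaller depth. Its set $W$ consists of the vertices of $T_r$ at depths $H+1,\dots,H+L$ and the leaves at smaller depth. Its span is hung from $r$.

Let $K^*_{r,v}$ be the outputs obtained by performing step 1 of the standard schemes from the leaves upward, each on the outputs of the earlier ones. For a leaf $r$, put $K^*_{r,r}=G_r$.

**Theorem 5.** *With high probability, for all $r\ne\rho$ and $v\in F_r$, the set $K^*_{r,v}$ contains at least $(1-\varepsilon)N$ true pairs outside $Z_{F_r}$.*

Theorem 3 is proved in Section 3, and Theorems 4 and 5 in Section 4.

*Proof of Theorem 1.* Assume the events of Theorems 3–5. They cover all schemes at once, so the algorithm's adaptive choices do no harm.

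By induction on the steps, all stored data are sound and every accepted $M_v$ is a sketch of $v$. Indeed, the false pairs of $M_v$ are disjoint and use at most $2|Z_F|$ extremities, so there are at most $\varepsilon N/2$ of them. By Theorem 3, all skeletons and identifications are correct.

We claim that at termination every $F_r$ is stored, with $K_{F_r,v}\supseteq K^*_{r,v}$. We use induction from the leaves. In the standard scheme at $r$, each member of $W$ belongs to $F_w$ for a proper descendant $w$ of $r$, so it has been discovered. Members deeper than $H+1$ have their parents in $W$. The others are pairwise within distance $\frac38(2H+2)\le H-1$. So $W$ is chained and the scheme is available.

Outputs grow with the data, so $K'_v\supseteq K^*_{r,v}$. By soundness, a true pair outside $Z_{F_r}$ meets no other pair of $K'_v$. The scheme is therefore accepted, and the claim follows.

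So all leaves and all vertices of depth greater than $H$ are discovered. The discovered set is chained by the same argument, and its skeleton is the unrooted topology of $T$.

There are $O(n)$ frames, so the state changes $O(nN^2)$ times. Each vertex has boundedly many others within distance $H+1$, so there are $O(n)$ schemes. Each is applied in time $nN^{O(R)}$ by exhaustive search. We abort if these bounds are exceeded. For $N=O(\log n)$, the total time is $n^3\,\mathrm{polylog}\,n$. ∎

## 3 Estimating evolutionary distances

*Proof of Theorem 3.* We first show that for fixed $u,v$, w.o.p.
$$\big|\,|G_u\cap G_v|/N-e^{-2D(u,v)}\big|\le\varepsilon.\tag{2}$$
The law of the overlap does not depend on the root genome, so we may take that genome uniform. By reversibility, $G_v$ then arises from $G_u$ by $k=D(u,v)N$ random inversions. Fix $c$ with $e^{-2c}\le\varepsilon/2$, and consider the last $k'=\min(k,\lceil cN\rceil)$ inversions.

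By the bounded differences inequality, w.o.p. the number of adjacencies they leave uncut is within $\varepsilon N/4$ of $e^{-2k'/N}N$. From any genome, at most one inversion creates a given pair. So each step creates an adjacency of $G_u$ with conditional probability at most $2/(N-1)$, and w.o.p. at most $\varepsilon N/8$ of the $k'$ steps do so. If $k'=k$, this gives (2). Otherwise both terms in (2) lie in $[0,\varepsilon]$.

Take a union bound over $u,v$. Replacing two genomes by sketches changes their overlap by at most $4\varepsilon N$. For small $\varepsilon$, this gives the bound on $|\hat D-D|$.

Now let $W$ be chained. Every skeleton edge lies on a path between two members of $W$ with $\hat D\le H$, so it has length at most $H+1$. Likewise, a branch vertex outside $W$ has a member of $W$ within $H+1$ in each direction. Hence the skeleton vertices are exactly the medians of triples from $W$, repetitions allowed, with pairwise $\hat D\le3H$.

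In a tree metric,
$$D(z,\operatorname{med}(u_1,u_2,u_3))=\max_{i<j}\tfrac12\big(D(z,u_i)+D(z,u_j)-D(u_i,u_j)\big).$$
Apply this formula twice to estimate the distance between two medians. If any value of $\hat D$ involved exceeds $20H$, declare the estimate infinite. Finite estimates are accurate to within $f/50$, and medians within distance $H+1$ get finite estimates.

Merge medians at estimated distance below $f/2$, and take a minimum spanning tree. The distance between nonadjacent skeleton vertices exceeds the length of each skeleton edge between them by at least $f$. So this spanning tree is the skeleton. ∎

## 4 Learning Ancestral Adjacencies

### 4.1 Blocks

Number the nodes at each vertex by an independent uniform bijection with $[N]$. On an edge $e$ from a parent $u$ to a child $v$, regard the numbers at $u$ as *slots*. Each inversion cuts the adjacencies in two slots, and we put the two new adjacencies in those slots by any fixed rule. The inversions then form a multigraph on the slots, with independent uniform edges [3].

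A component with $k$ slots defines a *block* of *size* $k$. It consists of the $k$ nodes at $u$ and the $k$ nodes at $v$ that occupy those slots. The block is *simple* if the component is a tree. The *pattern* of $e$ records the blocks, as sets of numbers at $u$ and $v$, and which of them are simple.

Let $b_k(c)=e^{-ck}(ck)^{k-1}/k!$. This is the law of the total size of a Poisson$(c)$ branching process, which increases stochastically with $c$. The tail $\delta_s=\sum_{k>s}b_k(3/4)$ decays exponentially in $s$.

**Lemma 1.**

(a) *Nodes at $u$ and $v$ that share an extremity lie in the same block. The $2k$ pairs in a simple block of size $k$ form a single cycle on their extremities.*

(b) *Patterns of different edges are independent. The law of each is invariant under permuting the numbers at either end.*

(c) *For fixed $k$ and $\xi>0$, w.o.p. the fraction of nodes at either end that lie in simple blocks of size $k$ is within $\xi$ of $b_k(2D(e))$.*

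*Proof.* (a) Extremities move only along edges of the multigraph. The overlay of $G_u$ with the current genome starts as $N$ cycles of length two. An inversion that cuts two different cycles merges them, and in a tree component every inversion is of this kind.

(b) Process the edges from the root down. Whatever has happened before, the slot pairs are independent and uniform, and the bijection from slots to numbers at $v$ is uniform and independent of them.

(c) The expected fraction is $b_k(2D(e))+o(1)$, uniformly for $D(e)\le3/8$, by the usual count of tree components with Cayley's formula. Changing one slot pair changes the number of such nodes by $O(k)$, so the bounded differences inequality applies. ∎

For a subtree $S$, let $\Gamma(S)$ be the bipartite graph that links each block on an edge of $S$ to its nodes. Balls in this graph are taken as induced subgraphs.

Each end of an edge has $N$ *sockets*, the places in its blocks where nodes attach. To *shuffle* an end is to reattach the nodes to these sockets by a uniform bijection. By Lemma 1(b), shuffling preserves the joint law of the patterns.

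**Lemma 2.** *Let $S$ have bounded size. Fix the patterns and some marks on the nodes, and keep only blocks of bounded size. Then shuffle some ends independently. For any fixed radius and $\xi>0$:*

(a) *A sum over nodes of a $[0,1]$-valued function of the ball around the node is w.o.p. within $\xi N$ of its mean.*

(b) *Up to total variation distance $O(1/N)$, the ball around a uniform node at a given vertex is distributed as in the following* tree of copies. *Remove the links at the shuffled ends. Whenever the exploration needs such a link, lead it to a uniform socket or node of that end in a fresh copy of the remaining graph.*

*Proof.* (a) A transposition in one bijection changes the sum by $O(1)$. Apply Azuma's inequality while exposing the bijections one value at a time.

(b) The exploration follows $O(1)$ shuffled links, each to a uniform unused position. With probability $1-O(1/N)$, the neighborhoods of these positions and of the starting node in the remaining graph are disjoint. ∎

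Now designate some nodes as *sources*.

**Definition 4.** A *derivation* of a node $\alpha$ through an edge $e$ is a subtree of $\Gamma(S)$ rooted at $\alpha$ in which

- the only child of $\alpha$ is its block on $e$;
- every block is simple and is joined to all its nodes;
- every other node has exactly one child or is a childless source.

By Lemma 1(a) and induction, the two extremities of $\alpha$ are joined by a path of source pairs from the derivation.

### 4.2 False adjacencies

Put $\lambda=2\Lambda(R+1)$.

**Lemma 3.** *Let $S$ have at most $\Lambda$ edges, and let $v$ have degree three in $S$. Let $\alpha=\{a,b\}$ be a node at $v$ whose ball of radius $\lambda$ in $\Gamma(S)$ is a tree.*

(a) *If $\{a,c\}$ has a certificate at $v$ made of true pairs, then $c=b$.*

(b) *Suppose the sources are data pairs, and $\alpha$ has a derivation with at most $R$ nodes through each edge at $v$. Then $\alpha$ has a certificate.*

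*Proof.* The *trace* of an extremity consists of the nodes that contain it and the blocks between them. It is a subdivided copy of $S$, so its diameter is at most $2\Lambda$. The traces of all extremities in the paths and derivations under consideration therefore lie in the ball.

Deleting $\alpha$ splits the ball into three branches, one for each edge at $v$. The trace of an extremity other than $a,b$ avoids $\alpha$, so it lies in a single branch. A node other than $\alpha$ that contains $a$ or $b$ lies in branch $i$ exactly when its vertex lies in the $i$th component of $S-v$.

(a) If $c\ne b$, then at least two of the three paths avoid $b$. If the $i$th path does, all its pairs lie in branch $i$. So the trace of $c$ meets two branches, a contradiction.

(b) The $i$th derivation gives a path from $a$ to $b$ whose pairs lie in branch $i$. By the preceding observations, the three paths form a certificate. ∎

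Let $S_F$ be the part of the territory of $F$ within $\Lambda$ edges of $F$. It is a subtree of bounded size. Let $\Delta$ be a constant, chosen below. We define $Z_F$ by induction on the size of the territory. It consists of the nodes at members of $F$, other than leaves of $T$, whose ball of radius $\lambda$ in $\Gamma(S_F)$

1. contains a block that is not simple or has size above $\Delta$, or
2. contains a cycle, or
3. meets both $Z_{F'}$ and $Z_{F''}$ for some frames $F',F''\subseteq S_F$ whose territories are disjoint and lie in the territory of $F$.

Note that $Z_F$ is determined by the patterns in the territory of $F$.

*Proof of Theorem 4.* We begin with soundness. By (1), the span $S$ of a scheme with target $F$ lies in $S_F$. Suppose $\{a,c\}$ is output at $v$, where $v$ is not a leaf of $T$, and the node at $v$ containing $a$ is outside $Z_F$. Its ball is a tree. By (1), the ball meets $Z_{F_j}$ for at most one input $F_j$, and such an input is not a single leaf. Take a certificate that does not use this input.

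Walk along one of its paths from $a$. While the pairs traversed are true, the trace of the current extremity lies in the ball. Soundness of the data then forces the next pair to be true as well. So the whole certificate is true, and Lemma 3(a) shows that $\{a,c\}$ is true. The same argument applies from $c$, so the output is sound.

Next we show that $|Z_F|\le\eta N$ for a suitable constant $\eta$. It suffices to show that, for each $F$, w.o.p. this bound holds for $F$ or fails for a frame with smaller territory. Below, $p$ denotes a nonconstant polynomial that depends only on $\Lambda$ and $R$, and we enlarge it as needed.

*Condition 1.* By Lemma 1(c), w.o.p. at most $2\delta_\Delta N$ nodes at each end of each edge of $S_F$ lie in offending blocks. A shortest path to an offending block passes only through blocks of size at most $\Delta$. So at most $p(\Delta)\delta_\Delta N$ nodes satisfy condition 1. To count the remaining nodes, we delete the offending blocks.

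*Condition 2.* Shuffle all ends. The tree of copies then has no cycles. By Lemma 2, w.o.p. at most $\eta N/4$ further nodes satisfy condition 2.

*Condition 3.* Fix one of the boundedly many pairs $F',F''$, and suppose $|Z_{F'}|,|Z_{F''}|\le\eta N$. Some edge of $S_F$ separates the two territories and belongs to neither. Shuffle one end of this edge, which changes neither set.

A path of length at most $2\lambda$ from $Z_{F'}$ to $Z_{F''}$ uses $q\ge1$ shuffled links, which divide it into $q+1$ segments. The first segment starts in $Z_{F'}$ and the last ends in $Z_{F''}$. Each of the others starts at one of $2N$ nodes or sockets. So there are at most $p(\Delta)(\eta N)^2N^{q-1}$ candidate paths. Each is present with probability at most $(N-q)!/N!\le(2/N)^q$, for large $N$.

Hence the expected number of nodes within distance $\lambda$ of both sets is at most $p(\Delta)\eta^2N$. This number is concentrated by Lemma 2(a).

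Altogether, w.o.p.
$$|Z_F|\le\big(p(\Delta)(\delta_\Delta+\eta^2)+\eta/2\big)N.$$
Set $\eta=1/(4p(\Delta))$. Since $\delta_\Delta$ decays exponentially, we can choose $\Delta$ with $\delta_\Delta\le\eta^2$ and $\eta\le\varepsilon/2$. Then $|Z_F|\le\eta N$. A union bound over the $O(n)$ frames finishes the proof. ∎

### 4.3 Recovered adjacencies

Put $t=3/4$ and $\theta(z)=\sum_kb_k(t)z^{k-1}$. The branching process equation gives
$$\theta(z)=e^{-t(1-z\theta(z))}.\tag{3}$$

Let $\mathbb T$ be the complete binary tree of depth $\ell$, possibly with the subtree of one vertex deleted. Let $\psi:[0,1]\to[0,1]$ be continuous and nondecreasing, and let $m\in[0,1]$. For ordered pairs $w,v$ of adjacent vertices, consider the equations
$$x_{wv}=y_{wv}\,\theta(y_{wv}y_{vw}),\qquad
y_{wv}=\begin{cases}\psi(x_{vw})&\text{if $w$ has depth }\ell,\\ 1-\prod_{z\sim w,\,z\ne v}(1-x_{zw})&\text{otherwise.}\end{cases}\tag{4}$$
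When $w$ is the root, the product has an extra factor $1-m$. The *message* $x_{wv}$ will bound from below the probability that a node at $v$ has a derivation through $vw$.

The equations are monotone and continuous, so iteration from zero converges to their least solution. We always use this solution. Its *value* is $1-\prod_z(1-x_{zo})$, where $z$ ranges over the children of the root $o$.

**Lemma 4.** *There are an integer $H\ge7$ and a continuous nondecreasing $\psi_*:[0,1]\to[0,1)$ with the following properties.*

(a) *For the complete tree of depth $H$ and $\psi\equiv1$, the value exceeds $\psi_*(m)$ for every $m$.*

(b) *Let $\psi=\psi_*$ and $m=0$, and delete the subtree of a vertex at depth $2H$. As $\ell\to\infty$, every message into a vertex at depth $H$ tends to $1$.*

The proof is in the appendix. It is the step that determines the constant $3/8$.

A *base* at $w$ is a subtree of $T_w$ of bounded depth that contains $w$, with sources determined by the patterns in $T_w$. Fix the patterns, pick a uniform node at $w$, and add each other node at $w$ to the sources independently with probability $m$. The *$R$-response* of the base at $m$ is the probability that the chosen node is a source or has a derivation with at most $R$ nodes. It is nondecreasing in $m$ and $R$.

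**Lemma 5.** *Fix $\mathbb T,\psi,m,R_0$ and $\xi>0$. There is an $R$ with the following property. Let $r\ne\rho$ be internal. Identify the top $\ell$ levels of $T_r$ with part of the complete binary tree, and discard whatever falls in the deleted subtree. Make all nodes at leaves of $T$ in these levels sources. Attach a base at each vertex $w$ of depth $\ell$, condition on the patterns in these $T_w$, and suppose that all the $R_0$-responses are at least $\psi$. Then w.o.p.:*

(a) *The $R$-response of the combined base at $r$, evaluated at $m$, is at least the value of (4) minus $\xi$.*

(b) *If $m=0$, then for every edge $vw$ in the top $\ell$ levels, at least $(x_{wv}-\xi)N$ nodes at $v$ have a derivation through $vw$ with at most $R$ nodes.*

*Proof.* Let $s$ be a large constant. On the top edges keep only the simple blocks of size at most $s$. In the bases keep only the blocks of size at most $R_0$. On a top edge, let $p_k$ be the fraction of sockets in kept blocks of size $k$. Since $2D(e)\le t$, Lemma 1(c) gives w.o.p.
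$$\sum_{k\le s}p_kz^{k-1}\ge\theta_s(z):=\max(\theta(z)-2\delta_s,0)\qquad(0\le z\le1).$$

Shuffle both ends of all top edges, and build derivations in rounds in the tree of copies. A node at $v$ is *derived through $vw$* in round $j$ if its block on $vw$ was kept and all other nodes of that block are *ready*, in the following sense.

- A node at depth less than $\ell$ is ready if it is a source or was derived through another edge in round $j-1$.
- A node at depth $\ell$ is ready if it is a source or has a derivation with at most $R_0$ nodes in its copy of the base. Here the other top nodes of that copy count as sources if they were derived through the edge above in round $j-1$.

Each rule combines events that concern disjoint families of copies, and these events are independent. A block of size $k$ has $k$ nodes at $w$ and $k-1$ further nodes at $v$. By induction, the probability of being derived through $vw$ in round $j$ is at least the $j$th iterate of $x_{wv}$ in (4), with $\theta_s$ in place of $\theta$. Leaves of $T$ only help, since their nodes are always ready.

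As $s\to\infty$, the $s$th iterates with $\theta_s$ converge to the least solution, by monotonicity and continuity. Fix $s$ so that the messages and the value are within $\xi/2$ of their limits. Derivations built in $s$ rounds have a bounded number $R$ of nodes. Lemma 2 transfers the bounds to the actual graph. ∎

*Proof of Theorem 5.* Take $H$ and $\psi_*$ from Lemma 4. We first find absolute constants $R_0$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, the following holds with high probability.

(∗) For every $w\ne\rho$ and every set of sources that contains at least $(1-\varepsilon)N$ nodes at each member of $F_w$, and all nodes at leaves of $T$, the span of $F_w$ has $R_0$-response at least $\psi_*$.

This is trivial if $w$ is a leaf. The value in Lemma 4(a) is a supremum of continuous functions of $m$. By compactness, it exceeds $\psi_*$ by at least some $3\gamma>0$ throughout $[0,1]$. Take a finite grid, including $0$ and $1$, such that $\psi_*$ changes by at most $\gamma$ between consecutive points.

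Apply Lemma 5(a) at each grid point, with $\ell=H$ and $\xi=\gamma$. Each base is a single vertex, all of whose nodes are sources. We obtain $R_0$ such that the $R_0$-response is at least $\psi_*+2\gamma$ on the grid when all nodes at $F_w$ are sources.

Only boundedly many nodes have a derivation with at most $R_0$ nodes that uses a given source. So removing $\varepsilon N$ sources at each member of $F_w$ lowers the response by $O(\varepsilon)$. This is at most $\gamma$ if $\varepsilon_0$ is small. Monotonicity in $m$ now gives (∗).

Put $\xi=\varepsilon/(12\cdot4^H)$. By Lemma 4(b), choose $L>2H$ so that for $\ell=L$ the messages into depth $H$ are at least $1-\xi$. Let $R$ be given by Lemma 5 for this tree, with $\psi_*$, $m=0$, $R_0$ and $\xi$.

Define sets $A_r$ of nodes at $F_r$, from the leaves upward. At a leaf of $T$, take all nodes. At any other $v\in F_r$, take the nodes outside $Z_{F_r}$ that pass the following test. For each of the $4^H$ possible deletions at depth $2H$, the node must have derivations with at most $R$ nodes through all three edges at $v$. The derivations must lie in what remains of the standard span, with the sets $A_w$ of the remaining inputs as sources.

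The set $A_r$ is determined by the patterns in $T_r$. Every input other than a single leaf is removed by one of the deletions. So by Lemma 3(b) and induction, $K^*_{r,v}$ contains the nodes of $A_r$ at $v$.

Suppose that each input set $A_w$ has at least $(1-\varepsilon)N$ nodes at each member of $F_w$. By (∗), the resulting bases have $R_0$-response at least $\psi_*$. This property depends only on the patterns in the trees $T_w$, so Lemma 5(b) applies. It shows that w.o.p. at most $3\cdot4^H\cdot2\xi N=\varepsilon N/2$ nodes at $v$ fail the test. By Theorem 4, at most $\varepsilon N/2$ more lie in $Z_{F_r}$. Induction and a union bound over $r$ finish the proof. ∎

## 5 Limits on the edge length

Let $X$ be a uniform genome, and let $X'$ be the result of one random inversion. For a positive function $\varphi$ on genomes, put
$$\operatorname{Ent}\varphi=\mathbf E[\varphi\ln\varphi]-\mathbf E\varphi\ln\mathbf E\varphi,\qquad \mathcal E(\varphi)=\tfrac12\mathbf E\,\Psi(\varphi(X),\varphi(X')),$$
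where $\Psi(p,q)=(p-q)\ln(p/q)$. The function $\Psi$ is jointly convex, and $\Psi(p,q)\ge4(\sqrt p-\sqrt q)^2$. We also use Gross's inequality [6]: on two equally likely points, a function with values $p,q$ has entropy at most $\frac12(\sqrt p-\sqrt q)^2$.

**Lemma 6.** *We have $\operatorname{Ent}\varphi\le\frac{13}4N\,\mathcal E(\varphi)$ and $\operatorname{Ent}\varphi\le N\big(\mathcal E(\varphi)+\ln2\cdot\mathbf E\varphi\big)$.*

*Proof.* We use induction on $N$; there is only one genome when $N=1$. Fix an extremity $a$. Reveal first the gene $y$ adjacent to $a$, then the orientation of $y$, and then the rest of the genome. The chain rule splits $\operatorname{Ent}\varphi$ into three terms. We average each over $a$.

*The gene.* Let $\bar\varphi(y)=\mathbf E[\varphi\mid y]$. By Jensen's inequality, $\operatorname{Ent}\bar\varphi\le\frac12\mathbf E\Psi(\bar\varphi(y),\bar\varphi(y'))$ for independent uniform $y,y'$. A random inversion with one cut at $a$ puts a uniform gene $y'$ next to $a$, independently of $X$. Given $y$ and $y'$, the genomes before and after it are each uniform among those with the prescribed neighbor of $a$. For uniform $a$, this inversion is uniform. By convexity of $\Psi$, the first term is at most $\mathcal E(\varphi)$.

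*The orientation.* This term is at most $\ln2\cdot\mathbf E\varphi$. For the other bound, write the genome as $A\,y\,B\,C$, where $A$ ends at $a$. Choose $(|A|,|B|+1,|C|+1)$ uniformly among the compositions of $N+1$ into three positive parts. With bars denoting reversal, apply the three inversions
$$A\,y\,B\,C\ \to\ A\,\bar B\,\bar y\,C\ \to\ A\,\bar B\,\bar C\,y\ \to\ A\,\bar y\,C\,B.$$
For fixed $a$ and fixed lengths, each step is a bijection on genomes. Together they flip the gene next to $a$.

Each step cuts out an arc whose length is one of the three parts, and that part equals $k$ with probability $(N-k)/\binom N2$. Complementary arcs define the same inversion. So for uniform $a$, each step is distributed as $(X,X')$. By Gross's inequality, convexity of $(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz, the second term is at most
$$\tfrac92\,\mathbf E\big(\sqrt{\varphi(X)}-\sqrt{\varphi(X')}\big)^2\le\tfrac94\,\mathcal E(\varphi).$$

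*The rest.* This term vanishes for $N=2$. For larger $N$, genomes with a given adjacency at $a$ are genomes on $N-1$ genes, and their inversions are those that avoid this adjacency. The corresponding forms $\mathcal E$ average to $\mathcal E(\varphi)$. The induction hypothesis gives both bounds. ∎

*Proof of Theorem 2.* When inversions occur at rate one, the entropy of a density $\varphi$ decreases at rate $\mathcal E(\varphi)$. By Lemma 6, an edge of length $g$ reduces a relative entropy $I$ from the uniform law to at most
$$\min\{e^{-4g/13}I,\ e^{-g}I+N\ln2\}.$$

Let $I_h$ be the mutual information between the root and the leaves of a complete binary tree of depth $h$. Then $I_0\le N\ln(2N)$. By reversibility, the posterior law of a parent, given the leaves below one child, is the child's posterior passed through the edge. Mutual information is subadditive over conditionally independent observations. Therefore
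$$I_{h+1}\le2\min\{e^{-4g/13}I_h,\ e^{-g}I_h+N\ln2\}.$$

For part 1, join four fixed complete trees of depth $h$ in each of the three possible ways. The leaves depend on the choice only through the four subtree roots. So they carry at most $4I_h\le4(2e^{-4g/13})^hN\ln(2N)=o(1)$ information about it. Pinsker's inequality gives the claim.

For part 2, reroot the process at $v$. The leaves carry at most $3I_{h-1}=O(N)+o(N\ln N)$ information about $G_v$. A uniform genome contains $j$ given pairs with probability at most $(N-j)!/(N-1)!$. So for any fixed matching $M$,
$$\mathbf E\,N^{|M\cap X|}\le\sum_j\binom NjN^j\frac{(N-j)!}{(N-1)!}\le Ne^N.$$
For a matching $\hat M$ computed from the leaves, the variational formula for relative entropy now gives $\mathbf E|\hat M\cap G_v|\cdot\ln N\le3I_{h-1}+N+\ln N$. The right side is $o(N\ln N)$. ∎

## 6 Discussion

The dependence between adjacencies is treated as an error term in [1]. Theorem 1 shows that it carries enough information to move the threshold past the limit for independent characters.

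We have not determined the optimal threshold. In the Poisson variant, it lies between $3/8$ and $2.26$ for recovering the topology from logarithmically many genes. For learning a positive fraction of the deep ancestral adjacencies, it lies between $3/8$ and $\ln2$. We chose $3/8$ so that the inequalities in the appendix can be checked by hand, and we do not expect it to be the limit of the method. Theorem 2 is proved only for the Poisson variant.

Our constants are very large, and their dependence on $f$ is much worse than the inverse quadratic dependence stated in [1] for short edges. We have not implemented the algorithm. It would be interesting to see whether short certificates improve ancestral reconstruction on real genomes.

## Appendix: Proof of Lemma 4

For an edge $e=wv$, put $P_e=x_{wv}y_{vw}=x_{vw}y_{wv}$. By (3), $x_{wv}=y_{wv}e^{-t(1-P_e)}$. Call the message $x_{wv}$ *strong* if $x_{wv}\ge0.33(1+2P_e)$. Equivalently,
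$$x_{wv}\ge\frac{0.33}{1-0.66\,y_{vw}}.\tag{5}$$
In particular, every message of at least $33/34$ is strong.

Let $J(P)=0.33(1+2P)e^{t(1-P)}$. This function is concave on $[0,1]$, with maximum $J(5/6)=0.88e^{1/8}<0.9972$. For fixed $m$, the ratio $J(um)/u$ is strictly decreasing in $u$. It equals $1$ at a unique point $U(m)\in(0,1)$, which is continuous in $m$. The message $x_{wv}$ is strong exactly when $y_{wv}\ge U(x_{vw})$. Define
$$\psi_*(m)=\max_{m'\le m}U(m').$$

**Claim 1.** *Suppose a vertex receives the same strong message $1-z$ from both children, and receives $m$ from above. Then $u=1-z^2$ exceeds $U(m)$.*

*Proof.* Put $P=um$. We must show that $z^2+J(P)<1$. This is clear for $z\le0.05$.

Each child edge has $P_e=(1-z)(1-z+zm)=(1-z)^2+Pz/(1+z)$. For $z>0$, strength rearranges to
$$P\le Q(z):=\frac1{66z}+\frac12-\frac{17z}{33}-z^2.$$
Since $Q$ is decreasing and $Q(0.52)<0$, we have $z<0.52$. For $0\le p\le3/4$ we have $J'(p)\in[0,1]$, so concavity gives
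$$z^2+J(P)\le z^2+J(p)+J'(p)\,(Q(z)-p).$$
The right side is convex in $z$, so it suffices to evaluate it at the ends of each interval below. The last two columns are rounded up.

| Range of $z$ | $p$ | $J(p)$ | $J'(p)$ | Left end | Right end |
|---|---|---|---|---|---|
| $[0.05,\,0.10]$ | $3/4$ | 0.99514 | 0.04976 | 0.999 | 0.998 |
| $[0.10,\,0.25]$ | $1/2$ | 0.96029 | 0.24007 | 0.992 | 0.992 |
| $[0.25,\,0.45]$ | $1/4$ | 0.86875 | 0.50677 | 0.992 | 0.995 |
| $[0.45,\,0.52]$ | $0$ | 0.69861 | 0.87326 | 0.988 | 0.962 |

All these values are below $1$. ∎

The least solution of (4) is invariant under the automorphisms of $\mathbb T$. If $\psi\ge U$, Claim 1 and induction therefore show that the upward message out of every complete subtree is strong.

In part (a), it follows that the value at $m$ exceeds $U(m)$. The value is nondecreasing in $m$, so it also exceeds $\psi_*(m)$. This proves (a).

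**Claim 2.** *There is an $h$ with the following property. Suppose each interior vertex of a path with $2h+1$ edges receives a strong message on its third edge. Then both messages on the middle edge are at least $0.98$.*

*Proof.* Suppose all messages along a subpath are at least $m=1-z$. At an interior vertex, the value of $y$ toward the third edge is at least $1-z^2$. By (5), the message arriving on that edge is at least $1-\sigma$, where
$$\sigma=\frac{1+66z^2}{34+66z^2}.$$
So the values of $y$ from this vertex along the path are at least $Y=1-z\sigma$. After we drop the two outer edges, all messages on the subpath are at least $\Phi(m)=Y\theta(Y^2)$.

The map $\Phi$ is continuous and nondecreasing. Its iterates from $0$ converge to a fixed point $m>0$, and it suffices to show that $m=1$. By (3), a fixed point satisfies $\ln(Y/m)=t(1-Ym)$. On one hand, using $4z(1-z)\le1$,
$$\ln\frac Ym\ge\frac{2(Y-m)}{Y+m}=\frac{2z}{z+\frac{68}{33}(1-z)+4z^2(1-z)}\ge\frac{33}{34}z=\frac{264}{272}z.$$
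On the other hand, $34+66z^2\ge66z$ gives $\sigma\le z+1/34$, and so
$$t(1-Ym)=\tfrac34z\big(1+\sigma(1-z)\big)\le\tfrac34z\big(\tfrac54+\tfrac1{34}\big)=\frac{261}{272}z.$$
Hence $z=0$. ∎

We now prove (b), with $H=2h+10$. Take any subsequential limit of the solutions as $\ell\to\infty$. It solves (4) on the infinite binary tree with one subtree deleted. It suffices to show that in this limit the messages into depth $H$ equal $1$.

Call the path from the root to the parent of the deleted vertex the *spine*. All upward messages off the spine are strong. By Claim 2, so are the messages on spine edges at distance at least $h$ from both ends of the spine.

Call an edge *remote* if it is at distance at least $2h+2$ from both ends of the spine. A remote edge is the middle of a descending path with $2h+1$ edges whose side messages are all strong. By Claim 2, and since $P_e\ge x_{wv}x_{vw}$,
$$q_e:=1-P_e\le1-0.98^2<0.04\qquad\text{on every remote edge.}$$

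The function $z\theta(z)$ is convex, with value $1$ and slope $1/(1-t)=4$ at $z=1$. Hence $q_e\le4\big((1-y_{wv})+(1-y_{vw})\big)$. Every message on an edge $e'$ is at least $1-q_{e'}$. If $e_1,e_2$ and $e_3,e_4$ are the other edges at the two ends of $e$, it follows that
$$q_e\le4\,(q_{e_1}q_{e_2}+q_{e_3}q_{e_4}).$$
Suppose these four edges are remote and $q_e>0$. Then at one end of $e$, both other edges have $q\ge q_e/0.32>3q_e$.

Suppose that $q_e>0$ on some edge at a vertex of depth $H$. At the end just described, move to an edge that leads downward, and repeat the argument. The end with larger values cannot be the one we came from, so from now on it is always the lower end. We can therefore choose edges off the spine from the second move onward. All these edges and their neighbors are remote. Thus $q$ more than triples at every move, which contradicts $q\le1$.

Hence $q_e=0$ on every edge at a vertex of depth $H$, and both messages on such an edge equal $1$. ∎
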